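# Toward Optimal Selection Between In-context and In-weight Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Chen, György and Schuurmans (2025) model the rise and fall of in-context learning by a gate that mixes an in-weight and an in-context predictor. Their guarantee for learning the gate is $O(\sqrt{KN})$ after $N$ rounds with $K$ distinct prompts, which is linear when prompts do not repeat. We determine the optimal cost of learning the gate under their label model and the cross-entropy loss. Our benchmark is an oracle that knows the test error and picks the best mixture afresh in every round. With $C$ classes, a query seen $n\ge C$ times contributes $\Theta(\sqrt C\log(en/C))$ to the minimax regret, whatever the number of prompts. We also find the rate for every $n<C$. The same algorithm satisfies a bound free of $C$: up to a logarithmic term per query, its regret is the square root of the oracle's own excess loss. The upper bounds allow both predictors to be trained in any way on the same data as the gate.

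## 1 Introduction

A sequence model can answer a query from examples in its prompt, which is in-context learning (ICL), or from what it has memorized, which is in-weight learning (IWL). Experiments show that rare classes favour ICL and that further training can replace it by IWL (Chan et al., 2022; Singh et al., 2023; Reddy, 2024).

Chan et al. (2025) explain this with an oracle that follows whichever of an in-weight (IW) and an in-context (IC) predictor currently has the smaller test error on the given prompt. Their main result, Proposition 2, replaces the oracle by a learned gate. It bounds the regret against the best IW predictor by
$$\mathrm{Regret}_N(\mathcal A_g)+\mathrm{Regret}_N(\mathcal A_\alpha),\qquad \mathrm{Regret}_N(\mathcal A_\alpha)=O(\sqrt{KN}),$$
where $\mathcal A_g$ trains the IW predictor and $\mathcal A_\alpha$ trains the gate.

Two gaps separate this result from the oracle. First, $K$ counts whole prompts, so typically $K=N$ for long contexts. Second, the gate competes with one fixed choice per prompt, whereas transience means that the right choice changes during training.

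**Contributions.** We close both gaps in the same label model. Let $K'\le K$ be the number of distinct queries.

- We give an efficient gate whose regret against the round-by-round oracle is $O(K'\sqrt C\log N)$, for arbitrary IW and IC learners (Proposition 1).
- The regret of this gate is also $O(\sqrt{\mathrm{Opt}_N K'\log N}+K'\log N)$, where $\mathrm{Opt}_N$ is the oracle's cumulative excess loss. This strengthens the bound above and credits the model with the gain from ICL (Corollary 1).
- We prove a lower bound that matches up to a universal constant for every $C$ and every query sequence (Proposition 2). A square-root cost remains even for i.i.d. examples (Proposition 3).

For large $n$, memorizing the label distribution of a query costs order $C\log n$. Learning when to trust the memory costs order $\sqrt C\log n$.

**Additional related work.** Later studies of the competition between ICL and IWL concern training dynamics (Nguyen and Reddy, 2025; Gibson et al., 2026; Musat et al., 2026) or Bayesian descriptions of trained models (Wurgaft et al., 2025). Chlon and Huang (2026) certify a choice between two frozen predictors using held-out queries. Our predictors change every round, and no data are held out.

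Online learning offers bounds against moving comparators (Herbster and Warmuth, 1998; van Erven et al., 2012; Zhang et al., 2026) and against comparators that use side information (Cover and Ordentlich, 1996; Bhatt and Kim, 2021). These charge for the comparator's movement or complexity, neither of which is restricted here. We know of no earlier minimax rate for our benchmark.

Our method draws on several earlier ideas. The closest is the reduction of Foster et al. (2024) from online estimation to delayed online learning, in which later information is used to assess earlier predictions. Correcting a proxy distribution multiplicatively is familiar from Hardt and Rothblum (2010), and interleaving copies to handle delay is due to Weinberger and Ordentlich (2002). Lemma 2 uses leave-one-out stability and leverage scores, as do Koren and Levy (2015) and Jézéquel et al. (2022). Our lower bounds are related to adaptive data analysis (Dwork et al., 2015). In particular, Proposition 3 borrows from Elder (2016) the use of codes to create posterior ambiguity.

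## 2 Theoretical analysis

We describe the model and the oracle, then give the gate and the lower bounds. All proofs are in Appendix A. Logarithms are natural unless marked otherwise.

### 2.1 Setting

There is a finite input space $\mathcal X$ and there are $C\ge2$ classes. In round $t=1,\dots,N$ the model receives an example $\tilde x_t$, consisting of $L$ labelled inputs and a query $x_t$. It predicts a distribution $f_t\in\Delta_C$, sees the label $y_t$, and loses $\ell(f_t,y_t)=-\log f_t(y_t)$. Let $N_x$ be the number of rounds with query $x$. We call these rounds the *visits* to $x$.

**Data-generating process.** Each input has an unknown label distribution $y^*(x)$. Let $\mathcal F_t$ contain everything determined before $y_t$ is revealed, including $\tilde x_t$ and all predictions for round $t$. We assume
$$\Pr(y_t=y\mid\mathcal F_t)=y^*(x_t)_y. \tag{1}$$
This is the label model of Chan et al. (2025, Section 2.1 and Proposition 3). The examples need not be i.i.d., and contexts may depend on the past and on $y^*$.

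**Predictors.** Write $g_t=g(x_t;w_t)$ and $h_t=h(\tilde x_t;u_t)$ for the IW and IC predictions. Our upper bounds use only that they are $\mathcal F_t$-measurable and that $g_t+h_t$ has positive entries. The lower bounds use the predictors of Chan et al. These are the Krichevsky–Trofimov (KT) estimator, which adds $1/2$ to each label count and normalizes, and the head
$$h=\epsilon\mathbf 1+(1-C\epsilon)\sum_{l=1}^L h'_l\,y^l,\qquad h'\in\Delta_L, \tag{2}$$
where $y^l$ is the one-hot vector of the $l$-th context label.

**Simple model.** A *gate* chooses $\alpha_t\in[0,1]$ from the observed history and from $\tilde x_t,g_t,h_t$. The model predicts $f_t=\alpha_tg_t+(1-\alpha_t)h_t$. Let $M_t$ be the set of all such mixtures.

### 2.2 Selection by test error

The excess test error of a prediction $f$ in round $t$ is $e_t(f)=\mathrm{KL}(y^*(x_t)\|f)$. The oracle attains $e_t^*=\min_{f\in M_t}e_t(f)$. It is at least as good as the oracle of Chan et al., which attains $\min\{e_t(g_t),e_t(h_t)\}$. Define
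$$\mathrm{Opt}_N=\mathbb E\sum_{t=1}^Ne_t^*,\qquad R_N=\mathbb E\sum_{t=1}^N\big(e_t(f_t)-e_t^*\big).$$
Every term of $R_N$ is nonnegative. A bound on $R_N$ therefore also bounds the regret on any subset of rounds.

Our rates involve
$$T_N=\mathbb E\sum_{x:N_x\ge1}\big(1+\lfloor\log_2N_x\rfloor\big)\le\mathbb E\big[K'\log_2(2N/K')\big]$$
and the function given by $\psi_C(0)=0$ and
$$\psi_C(n)=\begin{cases}\min\big\{n,\sqrt{n\log(eC/n)}\big\},&1\le n\le C,\\[2pt] \sqrt C\,\log(en/C),&n\ge C.\end{cases}$$

### 2.3 Learning to follow the oracle

Past labels can misjudge $g_t$ and $h_t$, since both may have been fitted to them. Future labels judge them fairly but arrive too late for round $t$.

Our gate keeps a proxy $q$ for $y^*(x)$ and proposes the mixture that would be best if $q$ were correct. It later checks this proposal on fresh labels and corrects the proxy. Up to validation error, the correction lowers $\mathrm{KL}(y^*(x)\|q)$ by at least the regret of the proposal.

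**Algorithm 1 (Delayed validation).** Run one copy for each query. Epoch $i$ consists of visits $2^i,\dots,2^{i+1}-1$. In epoch $0$ use $\alpha=1/2$. In epoch $i\ge1$, put $n=2^i$ and number the visits $s=1,\dots,n$.

1. Form two *anchors*. One is the average of this copy's outputs in epoch $i-1$. The other is the Laplace (add-one) estimate from the $n-1$ earlier labels of the query.
2. For each anchor $q$ and each $k\in\{1,2,4,\dots,n\}$, run a *sub-gate* with delay $m=n/k$ and proxies $q_1=\dots=q_m=q$.
   - At visit $s$ it proposes $b_s=\arg\max_{f\in M_s}\sum_yq_s(y)\log f(y)$.
   - For $s\le n-m$, once $y_s,\dots,y_{s+m-1}$ are known, it computes
$$\hat a_s=\arg\max_{0<a<1}\ \log\big(a(1-a)\big)+\sum_{j=s}^{s+m-1}\log\big(ag_s(y_j)+(1-a)h_s(y_j)\big).$$
   - With $\hat f_s=\hat a_sg_s+(1-\hat a_s)h_s$, it sets $q_{s+m}(y)\propto q_s(y)\hat f_s(y)/b_s(y)$.
3. Add one sub-gate that always proposes $(g_s+h_s)/2$. Give it initial weight $1/3$, and give sub-gate $(q,k)$ initial weight $1/(6k)$.
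4. Output the weighted average $f_s\in M_s$ of the proposals. After each label, multiply every weight by the probability that its proposal assigned to that label.

The algorithm has no parameters to tune and does not need to know $N$. A round takes $O(\log N)$ one-dimensional concave maximizations, which we treat as exact, and $O(\log N)$ updates of vectors in $\mathbb R^C$.

**Proposition 1.** *Under (1), for any IW and IC learners, Algorithm 1 satisfies*
$$R_N\le9\sqrt{T_N\,\mathrm{Opt}_N}+86\,T_N. \tag{3}$$
*If the query sequence is fixed in advance, then for a universal constant $c_1$ it also satisfies*
$$R_N\le c_1\sum_{x}\psi_C(N_x). \tag{4}$$

For i.i.d. examples, (4) applies after conditioning on the queries. Neither bound involves $K$, $L$, $\epsilon$, or the complexity of learning $h$.

Now let $w^*$ be the best tabular IW predictor in hindsight. Let $G_N=\mathbb E\sum_t[\ell(g_t,y_t)-\ell(g(x_t;w^*),y_t)]$ be the expected regret of $\mathcal A_g$, assumed finite. Let $\Gamma_N=\mathbb E\sum_t(e_t(g_t)-e_t^*)\ge0$ be what the oracle gains from the IC predictor.

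**Corollary 1.** *Under (1), Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^N\big[\ell(f_t,y_t)-\ell(g(x_t;w^*),y_t)\big]\le G_N-\Gamma_N+9\sqrt{T_N(G_N-\Gamma_N)}+86\,T_N .$$

Compared with Proposition 2 of Chan et al., the term $\sqrt{KN}$ is gone and the gain $\Gamma_N$ is subtracted. The difficulty lies in doing both, since the gate $\alpha\equiv1$ achieves $G_N$ by ignoring the context. Their proposition holds without (1), and Appendix A.5 shows how to keep such a guarantee at an extra cost of $\log3$.

The regret bound also controls the gate itself. Fix $\delta,\eta\in(0,1)$. Say that round $t$ *favours* $z\in\{g_t,h_t\}$ if $\|g_t-h_t\|_1\ge\delta$ and $e_t(z)\le\eta^2\delta^2/16$.

**Corollary 2.** *The expected number of rounds that favour one predictor while the gate gives the other more than weight $\eta$ is at most $8R_N/(\eta\delta)^2$.*

For example, take $\delta=1/3$, a constant $\eta$, and one query whose label is uniform on half of the classes. During the first $C/4$ visits, the KT estimate is at $\ell_1$ distance at least $2/3$ from the truth. Every sufficiently accurate context then favours ICL, and the gate follows all but $O(\sqrt C)$ of them in expectation. Once the KT estimate is accurate, every context that disagrees with it by $\delta$ favours IWL, and the gate switches with $O(\sqrt C\log N)$ expected exceptions. This holds even if no prompt is seen twice.

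### 2.4 Limits of selection

Let $R_N^{\rm hard}\le R_N$ be the expected regret against $\min\{e_t(g_t),e_t(h_t)\}$. The lower bounds already hold against this weaker oracle.

**Proposition 2.** *There is a universal $c_0>0$ with the following property. Fix $C\ge2$ and a query sequence. Let $g_t$ be the KT estimator and let $h$ be the head (2) with uniform weights. For suitable $L$ and $\epsilon$, and with $C$ additional inputs available for contexts, there are a distribution over $y^*$ and an adaptive rule for choosing contexts such that every gate has*
$$R_N^{\rm hard}\ge c_0\sum_x\psi_C(N_x).$$

The minimax regret against either oracle is therefore $\Theta(\sum_x\psi_C(N_x))$.

The square root in (3) is also necessary. For one query and $N\ge C^2$, the KT estimator gives $\mathrm{Opt}_N=O(C\log N)$. The right side of (3) is then $O(\sqrt C\log N)$, which matches Proposition 2.

Adaptive contexts are not the only source of this cost. It also arises when the IC predictor is trained on the labels that the gate sees.

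**Proposition 3.** *For every $N$ there is a problem with one query, $C\le64N^{3/2}$, a random $y^*$, and examples that are i.i.d. given $y^*$, in which every gate has $R_N^{\rm hard}\ge\sqrt N/64$. Here $g_t$ is the KT estimator, and $h_t$ has the form (2) with weights computed deterministically from past labels.*

On this problem (4) gives $O(\sqrt{N\log(eN)})$.

## 3 Conclusion

A learned gate can follow the test-error oracle at a cost that is independent of the number of prompts and logarithmic in the number of visits to each query. Our bounds determine this cost up to a universal constant.

The results hold in expectation and concern the stylized model. They do not show that gradient descent on a transformer finds such a gate. The matching lower bound uses adaptive contexts, and faster rates may be possible with i.i.d. contexts and stable learners.

## A Proofs and additional theoretical results

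### A.1 Upper bounds

We prove the bounds for $J\ge2$ predictors and put $d=J-1$. The main text is the case $d=1$.

Let $M$ be the convex hull of predictions $z^1,\dots,z^J$ whose sum has positive entries, and write $z(y)=(z^j(y))_{j\le J}$. In Algorithm 1, the even mixture becomes the uniform mixture. The fit to labels $Y_1,\dots,Y_m$ becomes $\hat f(y)=\langle\hat a,z(y)\rangle$, where
$$\hat a=\arg\max_{a\in\Delta_J}\ \sum_{i=1}^m\log\langle a,z(Y_i)\rangle+\sum_{j=1}^J\log a_j .$$

We use the classical optimality condition for log-optimal portfolios. If $b$ maximizes $\sum_yq(y)\log f(y)$ over $f\in M$, then differentiating from $b$ towards any $f\in M$ gives
$$\sum_{y:q(y)>0}q(y)\frac{f(y)}{b(y)}\le1. \tag{5}$$

**Lemma 1.** *Let $q$ have positive entries and let $b$ be as above. Let $p\in\Delta_C$ and $f\in M$ satisfy $\mathrm{KL}(p\|f)<\infty$, and let $q'\propto qf/b$. Then*
$$\mathrm{KL}(p\|b)-\mathrm{KL}(p\|f)\le\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q').$$

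*Proof.* The right side equals the left side minus $\log Z$, where $Z$ is the normalizer of $q'$. By (5), $Z\le1$. ∎

**Lemma 2.** *If $Y_1,\dots,Y_m$ are i.i.d. from $p$, then*
$$\mathbb E\,\mathrm{KL}(p\|\hat f)-\min_{f\in M}\mathrm{KL}(p\|f)\le\frac{4.5\,d}{m+1}.$$

*Proof.* Draw one more label $Y_{m+1}$. Put $H=m+1+J$. Let $v_1,\dots,v_H$ list the vectors $z(Y_1),\dots,z(Y_{m+1})$, followed by the standard basis of $\mathbb R^J$.

Let $a$ maximize $\sum_l\log\langle a,v_l\rangle$ on $\Delta_J$. For $i\le m+1$, let $a^i$ maximize the same sum with term $i$ omitted. These maximizers are interior, so
$$\sum_l\frac{v_l}{\langle a,v_l\rangle}=H\mathbf 1,\qquad\sum_{l\ne i}\frac{v_l}{\langle a^i,v_l\rangle}=(H-1)\mathbf 1. \tag{6}$$

Fix $i$ and put $\rho_l=\langle a^i,v_l\rangle/\langle a,v_l\rangle$. By (6), $\sum_l\rho_l=H$ and $\sum_{l\ne i}1/\rho_l=H-1$. Hence
$$\sum_{l\ne i}\frac{(\rho_l-1)^2}{\rho_l}=1-\rho_i=:s\ge0. \tag{7}$$

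The number $\mu=\min_ja^i_j/a_j$ is one of the $\rho_l$ with $l\ne i$, and $\mu\le\rho_i$. Thus $(1-\mu)^2/\mu\le s\le1-\mu$, which forces $\mu\ge1/2$ and $s\le1/2$. Now (7) gives $\rho_l\le2$ for all $l$, and so
$$\sum_l(\rho_l-1)^2\le2s+s^2\le\tfrac52s .$$

The vector $(\rho_l-1)_l$ lies in the subspace
$$\Big\{\big(\langle u,v_l\rangle/\langle a,v_l\rangle\big)_{l\le H}:\ \textstyle\sum_ju_j=0\Big\}.$$
This subspace has dimension $d$ and does not depend on $i$. Let $\Pi$ be its orthogonal projector. Cauchy–Schwarz gives $s^2\le\Pi_{ii}\cdot\frac52s$. Since $s\le1/2$,
$$-\log\rho_i\le(2\log2)s\le(5\log2)\Pi_{ii}.$$
Summing over $i$ and using $\operatorname{tr}\Pi=d$ yields
$$\sum_{i\le m+1}\log\frac{\langle a,v_i\rangle}{\langle a^i,v_i\rangle}\le(5\log2)\,d .$$

Let $a^*$ be the weights of the best mixture under $p$. By $\log u\le u-1$ and (6),
$$\sum_{i\le m+1}\log\frac{\langle a^*,v_i\rangle}{\langle a,v_i\rangle}\le J-\sum_j\frac{a^*_j}{a_j}\le d .$$
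Add the last two displays and take expectations. Each $a^i$ has the law of $\hat a$ and is independent of $Y_i$. Since $1+5\log2<4.5$, the lemma follows. ∎

For the analysis, we continue the game after round $N$ by cycling through $\mathcal X$ with uniform predictions and labels obeying (1). Every epoch is then completed.

Visits to $x$ occur at stopping times. By (1) and the tower rule, the labels at a given visit and at all later visits are i.i.d. from $p=y^*(x)$, conditionally on the information available at that visit. By induction, all anchors, proxies, proposals and outputs have positive entries.

**Lemma 3.** *Consider an epoch of length $n\ge2$, and let $D=\mathrm{KL}(p\|q)$ for either anchor $q$. Conditionally on the information at its first visit,*
$$\mathbb E\sum_{s=1}^n\big(e_s(f_s)-e_s^*\big)\le2+\min\big\{n\log J,\ 6\sqrt{dnD}\big\}.$$

*Proof.* Consider sub-gate $(q,k)$. Put $D_s=\mathrm{KL}(p\|q_s)$, and let $f_s^*$ be an oracle mixture.

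For $s\le n-m$, Lemma 1 with $f=\hat f_s$ gives
$$e_s(b_s)-e_s^*\le D_s-D_{s+m}+\big(e_s(\hat f_s)-e_s^*\big).$$
For $s>n-m$, Lemma 1 with $f=f_s^*$ gives $e_s(b_s)-e_s^*\le D_s$.

When we sum over $s$, the $D_s$ terms telescope to $mD$. The labels defining $\hat f_s$ are i.i.d. from $p$ given the predictions at visit $s$, so Lemma 2 applies. The expected regret of the sub-gate is therefore at most $nD/k+4.5d(k-1)$.

The uniform mixture is pointwise at least $f_s^*/J$, so its regret is at most $n\log J$.

The initial weights sum to less than one. For a sub-gate with initial weight $\omega$, step 4 thus gives $\prod_sf_s(y_s)\ge\omega\prod_sb_s(y_s)$. Equivalently,
$$\sum_s\log\frac{f_s^*(y_s)}{f_s(y_s)}\le\sum_s\log\frac{f^*_s(y_s)}{b_s(y_s)}+\log\frac1\omega .$$
By (5) with $q=p$, each summand has an integrable negative part, so we may take expectations. We have $\log(6k)\le2+(k-1)\log2$. The regret of the epoch is therefore at most $2+n\log J$, and also at most
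$$2+nD/k+5.2\,d(k-1)\qquad\text{for every }k\in\{1,2,4,\dots,n\}.$$

Put $\kappa=\sqrt{nD/(5.2d)}$.

- If $\kappa\le1$, take $k=1$ and use $nD\le\sqrt{5.2\,dnD}$.
- If $1<\kappa\le n$, take $k\in(\kappa/2,\kappa]$. This gives at most $2+2.5\sqrt{5.2\,dnD}$.
- If $\kappa>n$, use $n\log J\le d\kappa\le\sqrt{dnD}$.

Each case gives at most $2+6\sqrt{dnD}$. ∎

**Proof of Proposition 1.** Regret terms are nonnegative, so $R_N$ is at most the expected regret of all epochs begun by round $N$. The expected number of these epochs is $T_N$. Whether an epoch is among them is known at its first visit. Epoch $0$ costs at most $\log J\le d$, and Lemma 3 shows that $R_N$ is finite.

For the averaged anchor, convexity gives $nD\le2\sum e_t(f_t)$, where the sum is over the preceding epoch. That epoch ends before round $N$. Put $X=\mathrm{Opt}_N+R_N=\mathbb E\sum_{t\le N}e_t(f_t)$. Lemma 3 and Cauchy–Schwarz give
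$$R_N\le2dT_N+\sqrt{72\,dT_NX}.$$
Adding $\mathrm{Opt}_N$ to both sides and solving the quadratic inequality gives
$$\sqrt X\le\sqrt{\mathrm{Opt}_N}+\sqrt{2dT_N}+\sqrt{72\,dT_N}.$$
Substituting back yields
$$R_N\le9\sqrt{d\,T_N\mathrm{Opt}_N}+86\,d\,T_N, \tag{8}$$
which proves (3).

Now fix the query sequence. Let $n_y$ count label $y$ among the first $n-1$ visits. The binomial bound $\mathbb E[1/(n_y+1)]\le1/(np(y))$ and Jensen's inequality show that the Laplace anchor satisfies
$$\mathbb ED\le\log\sum_yp(y)^2\,\mathbb E\frac{n-1+C}{n_y+1}\le\log(1+C/n). \tag{9}$$
Since $n\log(1+C/n)\ge1$, for $J=2$ epoch $i$ costs at most $8\min\{2^i,\lambda_i\}$, where $\lambda_i=\sqrt{2^i\log(1+C/2^i)}$.

Suppose $N_x\le C$ and put $I=\lfloor\log_2N_x\rfloor$. The function $u\log(eC/u)$ increases on $(0,C]$ and dominates $u\log(1+C/u)$ there. Hence
$$\lambda_{I-l}\le2^{-l/2}\sqrt{1+l}\,\sqrt{N_x\log(eC/N_x)} .$$
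This is summable in $l$, and also $\sum_{i\le I}2^i\le2N_x$. The total is $O(\psi_C(N_x))$.

If $N_x>C$, the same estimate shows that the $\lambda_i$ with $2^i\le C$ sum to $O(\sqrt C)$. There are at most $1+\log_2(N_x/C)$ other epochs, and each has $\lambda_i\le\sqrt C$. This proves (4). ∎

**Proof of Corollary 1.** By (1), the left side equals $G_N-\Gamma_N+R_N$. The hindsight predictor $w^*$ has total loss at most that of $y^*$, so $\mathbb E\sum_te_t(g_t)\le G_N$. Thus $\mathrm{Opt}_N\le G_N-\Gamma_N$, and (3) applies. ∎

**Proof of Corollary 2.** Consider such a round, with favoured predictor $z$, and put $r_t=e_t(f_t)-e_t^*$. Pinsker's inequality gives
$$\eta\delta\le\|f_t-z\|_1\le\sqrt{2e_t(f_t)}+\sqrt{2e_t(z)}.$$
Since $e_t(f_t)\le e_t(z)+r_t$, squaring gives $\eta^2\delta^2\le4r_t+8e_t(z)$. Hence $r_t\ge\eta^2\delta^2/8$. All other rounds have $r_t\ge0$. ∎

### A.2 Lower bounds

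In this subsection, regret is measured against the better of $g_t$ and $h_t$. We write $a=1-\alpha$ for the weight on $h$. A gate's private randomness may be fixed by conditioning.

**Lemma 4.** *Suppose $h/g=1+\xi/2$ on a set of $p$-mass $\beta$, and $h=g$ on the rest of the support of $p$. Suppose that, given the gate's information, $\beta$ is known and $\xi$ is a fair sign. Then the conditional expected regret is at least $\beta/5$.*

*Proof.* The regret is $\beta[\mathbb I\{\xi=1\}\log\frac32-\log(1+a\xi/2)]\ge0$. Its mean is $\frac\beta2[\log\frac32-\log(1-a^2/4)]\ge\beta/5$. ∎

**Proof of Proposition 2.** We use independent constructions for different queries, and none depends on the gate's outputs. Data from other queries then act as private randomness. It suffices to treat one query with $n$ visits and label distribution $p$.

We specify $h_t$ directly, with $h_t=g_t$ unless stated otherwise. Only finitely many values of $h_t$ can occur, and all have positive rational entries. Choose a rational $\epsilon>0$ below all these entries, and let $L$ be a common denominator of the vectors $(h_t-\epsilon\mathbf 1)/(1-C\epsilon)$. Take one auxiliary input with a deterministic label for each class. Each $h_t$ is then the output of the uniform head on a context that depends only on $h_t$.

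**Case 1: $n\le C/2$.** Put $b=\lfloor\log_2(C/n)\rfloor\ge1$. Use labels $(j,u)$ with *group* $j\in[n]$ and $u\in\{\pm1\}^b$. Draw independent uniform $\sigma_j\in\{\pm1\}^b$, and let $p$ be uniform on the $n$ labels $(j,\sigma_j)$.

Put $k=\min\{n,\lceil\sqrt{nb}\rceil\}$ and $\tau=\lfloor n/k\rfloor$. Form $\tau$ disjoint blocks of $k$ groups. For each block and each coordinate $i\in[b]$, run a phase of $\tau$ rounds. The phases run consecutively from round $1$ and are cut off at round $n$. Since $b\tau^2\ge bn^2/(4k^2)\ge n/16$, at least $n/16$ rounds belong to phases.

At the start of a phase, let $U$ be the set of groups in its block that have not yet appeared. Draw a fair sign $\xi$ and put $v_j=\xi\sigma_{j,i}$ for $j\in U$. A round of the phase is *live* if no group of $U$ has appeared before it. In live rounds set
$$h_t(j,u)=g_t(j,u)(1+v_ju_i/2)\qquad(j\in U).$$
This defines a distribution because the KT estimate is constant on an unseen group.

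In a live round, the bits $(\sigma_{j,i})_{j\in U}$ have influenced the gate's observations only through $v$. So $\xi$ is still a fair sign, and Lemma 4 applies with $\beta=|U|/n$.

We have $\mathbb E|U|\ge k(1-1/n)^{n-1}\ge k/e$. Given $U$, each round of the phase is live with probability at least $(1-1/\tau)^{\tau-1}\ge1/e$. The total regret is at least
$$\frac n{16}\cdot\frac{k}{5e^2n}=\frac k{80e^2}=\Omega(\psi_C(n)).$$

**Case 2: $n\ge\Lambda C$, for a large universal constant $\Lambda$.** Put $S=\lfloor C/2\rfloor$ and use pairs of labels $(j,1),(j,0)$ for $j\in[S]$. Draw $\theta_j$ independently and uniformly from $[1/4,3/4)$, and set
$$p(j,1)=\theta_j/S,\qquad p(j,0)=(1-\theta_j)/S.$$
The *split* of a prediction $f$ on pair $j$ is $f(j,1)/(f(j,0)+f(j,1))$. We write $\mathrm{kl}$ for binary relative entropy and use
$$\mathrm{kl}(u\|\theta)\le\frac{(u-\theta)^2}{\theta(1-\theta)}\le\tfrac{16}3(u-\theta)^2\qquad\text{for }\theta\in[1/4,3/4]. \tag{10}$$

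*Schedule.* Partition $[1/4,3/4)$ into *level-$l$ cells* of length $w_l=100^{-l}/2$. Put
$$n_l=S/w_l^2,\qquad k=\lfloor\sqrt S\rfloor,\qquad\gamma=e^{-400}/100,\qquad\zeta=\gamma^2/3000.$$
Fix $k$ disjoint blocks of $k$ pairs. We run stage $l$ for every $l\ge1$ with $w_l^2\le\zeta$ and $2n_l\le n$. If $\Lambda$ is large enough, there are $\Omega(\log(en/C))$ stages.

Stage $l$ starts after round $n_l$. It consists of one phase of $\tau=\lfloor\zeta n_l/k\rfloor\ge1$ rounds for each block. It ends by round $2n_l$, so stages are disjoint, and it contains $k\tau\ge\zeta n_l/2$ rounds.

Fix the phase for block $B$ in stage $l$, and write $w=w_l$. Let $I_j$ be the level-$(l-1)$ cell containing $\theta_j$. Let $\mathcal G$ be generated by the earlier labels, the auxiliary random draws of earlier phases, the values $\theta_j$ for $j\notin B$, and the cells $I_j$ for $j\in B$.

The rule below uses $\theta$ only through the level-$l$ cells of the current block. All earlier contexts are therefore $\mathcal G$-measurable.

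Suppose pair $j$ has appeared $\nu_j$ times, of which $o_j$ were $(j,1)$. Given $\mathcal G$, the $\theta_j$ with $j\in B$ are independent, with densities proportional to $\theta^{o_j}(1-\theta)^{\nu_j-o_j}$ on $I_j$. The KT split at the start of the phase is $\hat\theta_j=(o_j+1/2)/(\nu_j+1)$.

*Step 1: many pairs could lie on either side of their estimate.* Call $j\in B$ *good* if
$$\frac1{2w^2}\le\nu_j\le\frac3{w^2}\quad\text{and}\quad[\hat\theta_j-4w,\hat\theta_j+4w]\subset I_j.$$
This holds unless one of three events occurs.

- The condition on $\nu_j$ fails. Since $\mathbb E\nu_j\in[w^{-2},2w^{-2}]$, Chebyshev's inequality bounds the probability by $4w^2$.
- That condition holds but $|\hat\theta_j-\theta_j|>2w$. Given $\nu_j$ and $\theta_j$, the mean squared error is at most $1/(4(\nu_j+1))\le w^2/2$. The probability is at most $1/8$.
- The point $\theta_j$ is within $6w$ of an endpoint of $I_j$. This has probability $0.12$.

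Thus each $j\in B$ is good with probability at least $1/2$.

For good $j$, let $I_j^+$ be the leftmost level-$l$ cell inside $[\hat\theta_j+2w,\hat\theta_j+4w]$. Let $I_j^-$ be the leftmost one inside $[\hat\theta_j-4w,\hat\theta_j-2w]$.

Since $|\hat\theta_j-o_j/\nu_j|\le w^2$, every point of these cells is within $5w$ of the maximum likelihood estimate $o_j/\nu_j$. By (10), its likelihood is at least $\exp(-\nu_j\cdot\frac{16}3\cdot25w^2)\ge e^{-400}$ times the maximum. Each cell occupies $1/100$ of $I_j$, so
$$\gamma_j^\pm:=\Pr(\theta_j\in I_j^\pm\mid\mathcal G)\ge\gamma.$$

*Step 2: the contexts.* If $j$ is good and $\theta_j\in I_j^\pm$, set $s_j=\pm1$ with probability $\gamma/\gamma_j^\pm$, using a fresh uniform draw. In all other cases set $s_j=0$. Given $\mathcal G$, the $s_j$ are independent, and a good pair takes each sign with probability exactly $\gamma$.

Draw a fair sign $\xi$ and put $v=\xi s$. By symmetry, $\xi$ is fair given $(\mathcal G,v)$.

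Let $\hat\theta_{j,t}$ be the KT split in round $t$ of the phase. Call $j$ *active* if $v_j\ne0$ and $|\hat\theta_{j,t}-\hat\theta_j|\le w$. Let $A_t$ be the number of active pairs. Obtain $h_t$ from $g_t$ by changing the split of each active pair to $\hat\theta_{j,t}+v_jw$, keeping the pair's total mass.

On an active pair, $f_t$ has split $\hat\theta_{j,t}+a_tv_jw$. The difference $\theta_j-\hat\theta_{j,t}$ has sign $\xi v_j$ and magnitude at least $w$. The error $e_t(f_t)$ depends on $a_t$ only through the terms $S^{-1}\mathrm{kl}(\theta_j\|\text{split})$.

The derivative of $\mathrm{kl}(\theta\|z)$ in $z$ is $(z-\theta)/(z(1-z))$. So, whenever $z'$ lies between $z$ and $\theta$,
$$\mathrm{kl}(\theta\|z)-\mathrm{kl}(\theta\|z')\ge2(z-z')^2.$$
Compare $f_t$ with $h_t$ if $\xi=1$, and with $g_t$ otherwise. The regret in round $t$ is at least
$$\frac{2w^2}S\,A_t\big(a_t-\mathbb I\{\xi=1\}\big)^2. \tag{11}$$

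*Step 3: many pairs stay active.* Condition on $\mathcal G$, $\theta$ and $s$, with $s_j\ne0$. Let $Z$ be the sum, over earlier rounds of the phase, of
$$\mathbb I\{y=(j,1)\}-\hat\theta_j\,\mathbb I\{y\text{ is in pair }j\}.$$
Then $|\hat\theta_{j,t}-\hat\theta_j|\le|Z|/(\nu_j+1)\le2w^2|Z|$.

The summands are i.i.d., with second moment at most $1/S$ and mean at most $4w/S$ in magnitude. Hence
$$\mathbb EZ^2\le\tau/S+(4w\tau/S)^2\le17\zeta/w^2.$$
By Markov's inequality, $j$ is inactive with probability at most $68\zeta\le1/2$. It follows that $\mathbb EA_t\ge k\cdot\frac12\cdot2\gamma\cdot\frac12=\gamma k/2$.

*Step 4: the sign stays hidden.* Given $(\mathcal G,v)$, let $P_\pm$ be the law of the phase's labels when $\xi=\pm1$. We can couple the two conditional laws of $\theta$ so that they agree off the support of $v$ and differ by at most $8w$ in each coordinate on it.

By (10), each coupled pair of parameters gives label sequences with relative entropy at most
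$$\tau\cdot\frac kS\cdot\frac{16}3\cdot64w^2\le342\zeta.$$
Pinsker's inequality and convexity give $\mathrm{TV}(P_+,P_-)\le\sqrt{171\zeta}\le\gamma/4$.

Given $(\mathcal G,v)$, both $A_t\le k$ and $a_t$ are functions of the phase's labels. Since $a^2+(1-a)^2\ge1/2$, summing over label sequences gives
$$\mathbb E\big[A_t(a_t-\mathbb I\{\xi=1\})^2\mid\mathcal G,v\big]\ge\tfrac14\sum A_t\min\{P_+,P_-\}\ge\tfrac14\big(\mathbb E[A_t\mid\mathcal G,v]-\gamma k/4\big).$$
By Step 3, the expectation of the right side is at least $\gamma k/16$.

By (11), each round of the stage costs at least $\gamma k/(8n_l)$. The stage therefore costs at least $\gamma\zeta k/16=\Omega(\sqrt C)$. Summing over stages gives $\Omega(\psi_C(n))$.

**Case 3: $C/2<n<\Lambda C$.** Run Case 1 for the first $\lfloor C/2\rfloor$ rounds. This gives regret $\Omega(\sqrt C)$, and $\psi_C(n)=O(\sqrt C)$ in this range. ∎

**Proof of Proposition 3.** Let $k$ be the power of two in $[2\sqrt N,4\sqrt N)$. The labels are the $C=k^3$ triples over the field $\mathbb F_k$.

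Given degrees $d_b\in\{0,\dots,k/2-1\}$ for $b\in\mathbb F_k$, draw independent uniform polynomials $P_b$ of degree at most $d_b$. Let $p$ be uniform on the $k^2$ labels $(b,z,P_b(z))$. Every context is the same and lists each class once. With $\epsilon=1/(4N+2C)$, the head (2) can output every distribution used below.

In round $t$, let $V_b$ be the number of distinct $z$ observed together with $b$. If $V_b\ne d_b$ for every $b$, put $h_t=g_t$. Otherwise take the first $b$ with $V_b=d_b$.

Exactly $k$ polynomials agree with the observations for this $b$, and they are equally likely. Their differences are scalar multiples of the polynomial whose roots are the observed points. So at each unobserved $z$ they take all $k$ values.

Select half of these polynomials by a fixed rule. For each unobserved $z$, obtain $h_t$ by multiplying $g_t(b,z,P(z))$ by $3/2$ if $P$ is selected and by $1/2$ otherwise. All these labels have count zero, so the total mass is preserved. Lemma 4 applies with $\beta=(k-d_b)/k^2\ge1/(2k)$. Every gate therefore has regret at least
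$$\frac1{10k}\sum_{t=1}^N\Pr(V_b=d_b\text{ for some }b\text{ in round }t).$$

The law of $(V_b)_b$ does not depend on the degrees. Since $\sum_bV_b<k^2/4$, at least $k/2$ indices have $V_b<k/2$. For independent uniform degrees, each probability above is thus at least $1-(1-2/k)^{k/2}\ge1-1/e$ on average. Some fixed choice of degrees therefore gives regret at least $(1-1/e)N/(10k)\ge\sqrt N/64$. ∎

### A.3 Extension to several predictors

Inequality (8) covers models with several heads. The dependence on their number is also optimal when the predictions are arbitrary.

**Proposition 4.** *For one query and $2\le J\le C\le N$, the minimax regret against the round-by-round best mixture of $J$ predictions is $\Theta(\sqrt{JC}\log(eN/C))$.*

*Proof.* By Lemma 3 and (9), epoch $i\ge1$ costs at most $8\sqrt d\,\lambda_i$. Summing as before gives the upper bound.

For the lower bound, put $J'=\lfloor J/2\rfloor$ and split the labels into $J'$ parts whose sizes differ by at most one. On each part, draw an independent instance from Proposition 2 with horizon $n'=\lfloor N/J'\rfloor$, and set $h=g$ after that horizon. Let $p$ be the uniform mixture of their label distributions.

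In each round, offer the two current predictions of every instance, duplicating one if $J$ is odd. Advance only the instance whose part contains $y_t$.

By the chain rule for relative entropy, the regret in round $t$ is at least the average of the $J'$ within-part regrets. In expectation, this average equals the regret of the instance that advances.

The sequence of parts is i.i.d. uniform and independent of the instances. Conditionally on it, the gate induces a gate for each instance. The median of a binomial is at least the floor of its mean, so each instance completes $n'$ rounds with probability at least $1/2$. The regret of an unfinished instance is nonnegative, by (11) and the proof of Lemma 4. The total is $\Omega(J'\sqrt{C/J'}\log(eN/C))$. ∎

### A.4 Extension to bounded losses

The dependence on $K$ can also be removed for general losses. We do not claim that the following rate is optimal.

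**Proposition 5.** *Assume (1) and a fixed query sequence, and let $\ell$ be any loss with values in $[0,1]$. There is a gate whose expected regret against the predictor with the smaller test error in each round is $O(C^{1/4}\sqrt{K'N})$.*

*Proof.* In an epoch of length $n$, put $\bar D=\log(1+C/n)$. Use one sub-gate with the Laplace anchor and delay $m=\lceil\sqrt{n/\bar D}\rceil\le n$.

Put $\phi_s=\ell(g_s,\cdot)-\ell(h_s,\cdot)$, and choose $g_s$ exactly when $\langle q_s,\phi_s\rangle\le0$. The regret at visit $s$ is at most $|\Delta_s|$, where $\Delta_s=\langle p-q_s,\phi_s\rangle$.

Let $\hat\Delta_s$ be the mean of $\phi_s$ on $y_s,\dots,y_{s+m-1}$, minus $\langle q_s,\phi_s\rangle$. Update $q_{s+m}\propto q_s\exp(\hat\Delta_s\phi_s)$. With $D_s=\mathrm{KL}(p\|q_s)$, Hoeffding's lemma gives
$$D_s-D_{s+m}\ge\hat\Delta_s\Delta_s-\tfrac12\hat\Delta_s^2=\tfrac12\Delta_s^2-\tfrac12(\hat\Delta_s-\Delta_s)^2,$$
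and $\mathbb E(\hat\Delta_s-\Delta_s)^2\le1/m$. For the last $m$ visits, Pinsker's inequality gives $\Delta_s^2\le2D_s$. Telescoping and (9) yield
$$\mathbb E\sum_s\Delta_s^2\le2m\bar D+n/m.$$

If $\bar D\le n$, the right side is at most $5\sqrt{n\bar D}$. By Cauchy–Schwarz, the epoch then costs at most $\sqrt5\,n^{3/4}\bar D^{1/4}$. If $\bar D>n$, this bound holds trivially.

Since $\bar D\le C/n$, the epochs of query $x$ cost $O(C^{1/4}\sqrt{N_x})$ in total. Finally, $\sum_x\sqrt{N_x}\le\sqrt{K'N}$. ∎

### A.5 Extension to arbitrary label sequences

For the cross-entropy loss, a standard mixture adds a guarantee that does not need (1). Take the equal-weight Bayes mixture of three gates:

- Algorithm 1;
- the constant gate $\alpha\equiv1$;
- the gate that runs a separate equal-weight Bayes mixture of $g_t$ and $h_t$ for each distinct example.

The result is again a gate. On every sequence, its total loss exceeds that of each component by at most $\log3$. Its regret against the best IW predictor is thus at most $\mathrm{Regret}_N(\mathcal A_g)+\log3$. Its loss is at most that of the hindsight gate $\alpha^*$ of Chan et al. plus $K\log2+\log3$. When (1) holds, it also satisfies (3) and (4) with an extra $\log3$.

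A term of order $K$ cannot be avoided against $\alpha^*$, which is chosen after seeing the realized labels. Take distinct examples, fair binary labels, $g_t=(3/4,1/4)$ and $h_t=(1/4,3/4)$. Then $\alpha^*$ loses $\log(4/3)$ per round, while every gate loses at least $\log2$ in expectation.
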